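# The Average Price of Anarchy on Networks: A Logarithmic Law and a Transition at the Log-Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

When two agents learn a symmetric coordination game whose payoff-dominant equilibrium is also risk-dominant, gradient descent (GD) has Average Price of Anarchy (APoA) at most 2 and outperforms replicator dynamics (RD). What happens when the same game is played along every edge of a weighted network? We determine the worst-case order of the APoA for all *q-replicator dynamics*, in terms of the number of agents $N$ and the ratio $R\le N^{1/5}$ of the largest to the smallest weighted degree. It is $\sqrt R\log N$ for $q<2$, $\sqrt R\log N/\log(2R)$ for the log-barrier $q=2$, and $R^{1/(2q-2)}\log N$ for $q>2$. On regular networks, every one of these dynamics therefore has worst-case APoA $\Theta(\log N)$, although the Price of Anarchy is unbounded. On networks with hubs, steep dynamics can beat both GD and RD by a factor polynomial in $N$.

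## 1 Introduction

Learning dynamics in potential games may settle at equilibria of very different quality. The Price of Anarchy (PoA) records only the worst of these. The Average Price of Anarchy (Panageas & Piliouras, 2016) instead weighs each outcome by its probability under a uniformly random initialization, and so it can distinguish one learning rule from another.

Sakos et al. (2024) used it to compare the q-replicator dynamics (QRD), which include GD ($q=0$), RD ($q=1$) and the log-barrier dynamics ($q=2$). For symmetric $2\times2$ games in which payoff- and risk-dominance coincide, they proved that GD has APoA at most 2 and outperforms RD. Their numerical evidence suggests that performance keeps deteriorating as $q$ grows.

Coordination, however, usually involves many partners at once. We keep their game and their dynamics, place the game on a network, and ask 1) what replaces the constant 2, and 2) whether small $q$ remains the better choice.

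**Model and Contributions.** Let

$$
\Lambda_q(R):=\begin{cases}\sqrt R, & 0\le q<2,\\ \sqrt R/(2+\ln R), & q=2,\\ R^{1/(2q-2)}, & q>2.\end{cases}
$$

In Section 3, we show that the APoA is $O(\Lambda_q(R)\log N)$ on every weighted network with $N$ agents and degree ratio $R$ (Theorem 3.1). If each agent divides its learning rate by its degree, the bound becomes $O(\log N)$ on all networks (Corollary 3.3).

In Section 4, we prove a matching lower bound for every $q\ge0$ and every $R\le N^{1/5}$ (Theorems 4.2 and 4.4). It follows that the choice of dynamics can change the APoA by a polynomial factor, in favor of large $q$ (Corollary 4.5).

**Related Work.** Besides Sakos et al. (2024), the closest work is that of Panageas & Piliouras (2016). They obtain a constant APoA for RD in pure coordination games on stars. Both papers locate regions of attraction through invariant functions, whereas our argument does not compute these regions. Piliouras et al. (2026) show that the APoA is sensitive to translations of payoffs, and Remark 4.6 gives a form of our results that is not.

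Selection on networks has mostly been studied for noisy best responses (Ellison, 1993; Montanari & Saberi, 2010) and majority dynamics. In particular, Kanoria & Montanari (2011) show that majority dynamics on high-degree trees amplify very small initial biases. Amplification also drives our upper bound.

Our standard tools are the comparison principle for cooperative systems (Smith, 1995), the inequality of Harris (1960), and the score representation of regularized learning with its volume preservation (Mertikopoulos & Sandholm, 2016; Mertikopoulos et al., 2018).

## 2 Preliminaries: Network Games and Learning Dynamics

**Game-theoretic model.** The edge game has payoff matrix $\begin{pmatrix}1&0\\ \beta&w\end{pmatrix}$, where $\beta\le1\le w$ and $w+\beta\ge1$. Put

$$
\kappa:=w+1-\beta,\qquad b:=(w+\beta-1)/\kappa\in[0,1].
$$

Coordinating on the second action is payoff-dominant. It is also risk-dominant when the *margin* $b$ is positive.

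A *network game* $\Gamma$ has $N\ge2$ agents and weights $a_{ij}=a_{ji}\ge0$, with $a_{ii}=0$ and degrees $d_i:=\sum_ja_{ij}>0$. Agent $i$ chooses one action and receives the sum over $j$ of $a_{ij}$ times its payoff against $j$. The *degree ratio* is $R:=\max_i d_i/\min_i d_i$, and the network is *regular* if $R=1$. Everyone playing the first action is an equilibrium, with a fraction $1/w$ of the optimal welfare. Thus the PoA is unbounded on every network.

Let agent $i$ play the second action with probability $x_i=(1+\sigma_i)/2$. With $D:=\sum_id_i$, $\pi_i:=d_i/D$ and $\pi_{ij}:=a_{ij}/D$, define

$$
m:=\sum_i\pi_i\sigma_i,\qquad \rho:=\sum_{i,j}\pi_{ij}\sigma_i\sigma_j,\qquad \Psi:=\frac\rho2+bm .
$$

The game has potential $\kappa D\Psi/4$. Its optimal social welfare is $\mathrm{OPT}=Dw$, and expanding the payoffs gives

$$
\frac{\mathrm{SW}}{\mathrm{OPT}}=\frac{2+b\kappa+2(w-1)m+\kappa\rho}{4w},\qquad 2w=\kappa(1+b).\tag{1}
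$$

**Behavioral-learning model.** With two actions, QRD set $\dot x_i$ equal to $\frac{x_i^q(1-x_i)^q}{x_i^q+(1-x_i)^q}$ times the payoff advantage of the second action. After a constant rescaling of time, this reads $\dot\sigma_i=g(\sigma_i)d_if_i$, where

$$
g(\sigma):=\frac{2}{(1+\sigma)^{-q}+(1-\sigma)^{-q}},\qquad f_i:=b+\frac1{d_i}\sum_ja_{ij}\sigma_j .
$$

Let $\varphi$ be the inverse of $\sigma\mapsto\int_0^\sigma ds/g(s)$, extended by $\pm1$ when $q<1$. In terms of *scores* $\theta_i$, the dynamics are

$$
\dot\theta_i=d_if_i,\qquad \sigma_i=\varphi(\theta_i).\tag{QRD}
$$

For $q<1$, this also specifies what happens at the boundary. Appendix A covers the other common convention for GD, which projects the velocity onto the tangent cone.

Throughout, $c$ and $C$ denote positive constants that depend only on $q$. The map $\varphi$ is odd, nondecreasing and 1-Lipschitz, and $\varphi'$ is nonincreasing in $|\theta|$. Moreover, $c_0:=\inf_{(-1,1)}\varphi'>0$, so $\varphi(1)\ge c_0$. Set

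$$
\chi(\theta):=(1+|\theta|)^{-p},\qquad p:=3\ \text{ if } q\le1,\qquad p:=\frac q{q-1}\ \text{ if }q>1.
$$

From $(1-|\sigma|)^q\le g(\sigma)\le2(1-|\sigma|)^q$ and direct integration, we get

$$
\varphi'\le C\chi,\qquad \varphi'\ge c\chi\ \text{ if }q>1,\qquad \int_0^R\sqrt\chi\le \frac{C\sqrt R}{\Lambda_q(R)}.\tag{2}
$$

We use two classical facts.

- *Comparison principle.* The system is Lipschitz and cooperative, so $\theta(t)$ is coordinatewise nondecreasing in $\theta(0)$ and in any forcing added to the right-hand side.
- *Harris's inequality.* Bounded nondecreasing functions of independent real random variables have nonnegative covariance.

**Performance metric.** For $\sigma(0)$ uniform on $(-1,1)^N$, let

$$
\mathrm{APoA}_q(\Gamma):=\frac{\mathrm{OPT}}{\liminf_{t\to\infty}\mathbb E\,\mathrm{SW}(\sigma(t))}.
$$

This is the usual APoA whenever almost all trajectories converge. Our proofs do not require convergence.

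## 3 Average Performance of QRD on Arbitrary Networks

**Theorem 3.1** (Upper bound). *For every $q\ge0$ and every network game, with $R_*:=\min\{R,N\}$,*

$$
\mathrm{APoA}_q(\Gamma)\le C\,\Lambda_q(R_*)\,\ln\!\big(2R_*\min\{N,1/b\}\big).
$$

In particular, the APoA is $O(\Lambda_q(R)\log N)$. On regular networks it is also $O(\log(2/b))$, whatever the number of agents.

The proof (Appendix B) has two steps. First, if the expected welfare is low, then the potential barely increases, so most agents remain undecided for a long time. Second, undecided neighbors amplify each other's perturbations exponentially. Shifting all initial conditions by about $1/N$ hardly changes their distribution, so this amplification cannot exceed a polynomial in $N$. The next lemma makes the second step precise without any expansion assumption on the network.

**Lemma 3.2** (Amplification). *Let $\theta^+$ and $\theta^-$ solve (QRD) with margins $b$ and $-b$, and suppose that $\theta_i^+(0)-\theta_i^-(0)\ge h$ for all $i$, where $0<h\le1$. Put*

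$$
z_i:=\theta_i^+-\theta_i^-+b,\qquad \gamma_i:=\frac{\sigma_i^+-\sigma_i^-}{\theta_i^+-\theta_i^-}.
$$

*Then, for every $K\ge2$,*

$$
\sum_{i,j}\pi_{ij}\int_0^\infty\sqrt{d_id_j\gamma_i\gamma_j}\;\mathbf 1\{z_i,z_j\le K\}\,dt\le\ln\frac K{h+b}.\tag{3}
$$

The degree ratio matters because high-degree agents learn faster, and can commit before their neighbors have moved. Equalizing the speeds removes this loss.

**Corollary 3.3** (Normalized learning rates). *If agent $i$ uses learning rate $1/d_i$, so that $\dot\theta_i=f_i$, then the APoA is at most $C\ln(2\min\{N,1/b\})$ on every network and for every $q\ge0$.*

## 4 Tightness and the Comparison of QRD on Networks

### 4.1 Networks that freeze before they coordinate

**Example 4.1** (Hubs, spokes and partners). *Let $n$ be even, $R$ a positive integer and $0<\varepsilon\le1$. Take $n$ hubs and $Rn$ spokes, and join every hub to every spoke with weight $1/n$. Add a perfect matching of weight $\varepsilon R$ on the hubs and one of weight $\varepsilon$ on the spokes. The degrees are $(1+\varepsilon)R$ and $1+\varepsilon$.*

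Almost all the weight lies between hubs and spokes. Initially, however, these interactions nearly cancel, and each agent responds mainly to its matched partner. If the pairs commit before a global majority emerges, the two sides stay evenly split.

**Theorem 4.2** (Lower bound). *Fix $q\ge0$. For all sufficiently large $N$ and all $1\le R\le N^{1/5}$, there is a network with at most $N$ agents and degree ratio at most $R$ on which every edge game with $b\le N^{-1/2}$ and $w\ge N$ has*

$$
\mathrm{APoA}_q(\Gamma)\ge c\,\Lambda_q(R)\ln N .
$$

For instance, $w=N$ and $\beta=2-N$ give such an edge game with $b>0$. The proof (Appendix C) rests on a bound for how quickly a matched pair stops responding to outside influence.

**Lemma 4.3** (Response of a pair). *Let $\xi:[0,\infty)\to[0,c_0/2]$ be continuous and deterministic. Suppose that $\dot\theta_1=\sigma_2+\xi$ and $\dot\theta_2=\sigma_1+\xi$, where $\sigma_i=\varphi(\theta_i)$ and $\sigma(0)$ is uniform on $(-1,1)^2$. Then, for a constant $C_1$ depending only on $q$ and all $\tau\ge0$,*

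$$
\mathbb E\,\frac{\sigma_1(\tau)+\sigma_2(\tau)}2\le C_1\int_0^\tau\chi(s)\xi(s)\,ds .
$$

### 4.2 The taxonomy of QRD on networks

Theorems 3.1 and 4.2 together give the main result.

**Theorem 4.4** (Worst-case APoA). *Fix $q\ge0$ and let $1\le R\le N^{1/5}$. Over network games with at most $N$ agents and degree ratio at most $R$, in which payoff- and risk-dominance coincide,*

$$
\sup_\Gamma\mathrm{APoA}_q(\Gamma)=\Theta\big(\Lambda_q(R)\log N\big).
$$

The transition occurs at $q=2$ because $\int_0^\infty\sqrt{\varphi'}$ is finite exactly when $q<2$. This integral measures how much feedback a hub passes to its slower neighbors while it commits. Under steep dynamics, nearly committed hubs keep contributing. Applying Theorem 3.1 to the network of Theorem 4.2 with $R=N^{1/5}$ separates the dynamics on a single game.

**Corollary 4.5** (Steep dynamics can beat GD and RD). *Let $0\le q<q'$ with $q'\ge2$. For all large $N$, there is a network game with at most $N$ agents, in which payoff- and risk-dominance coincide, such that $\mathrm{APoA}_q(\Gamma)/\mathrm{APoA}_{q'}(\Gamma)$ is $\Omega(\log N)$ if $q'=2$ and $N^{\Omega(1)}$ if $q'>2$.*

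**Remark 4.6** (Payoff normalization). Theorem 4.2 uses a small margin and costly miscoordination. This is also the regime in which the two-agent bound of 2 is tight. If $\beta\ge0$, then (1) and Lemma B.1 bound the APoA by 4.

The proofs, however, establish a statement that is unaffected by translating payoffs: the worst-case value of $\lim_t\mathbb E\Psi$ has order $1/(\Lambda_q(R)\log N)$, while $\max\Psi=\frac12+b$. When $\beta=0$, the welfare gained over uniformly random play is proportional to $\Psi$. Hence, in pure coordination games, the same law gives the worst-case fraction of the available gain that learning captures.

## 5 Conclusion

On regular networks, the two-agent constant 2 becomes $\Theta(\log N)$ for every QRD. On irregular networks there is a further factor $\Lambda_q(R)$, which steeper dynamics reduce and degree-normalized learning rates remove. Thus the ranking of learning rules on a single edge need not predict their ranking on a network of identical edges.

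## References

G. Ellison. Learning, local interaction, and coordination. *Econometrica*, 61, 1993.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.

Y. Kanoria and A. Montanari. Majority dynamics on trees and the dynamic cavity method. *Ann. Appl. Probab.*, 21, 2011.

T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9, 1989.

P. Mertikopoulos and W. H. Sandholm. Learning in games via reinforcement and regularization. *Math. Oper. Res.*, 41, 2016.

P. Mertikopoulos, C. Papadimitriou, and G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.

A. Montanari and A. Saberi. The spread of innovations in social networks. *PNAS*, 107, 2010.

I. Panageas and G. Piliouras. Average case performance of replicator dynamics in potential games via computing regions of attraction. *EC*, 2016.

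G. Piliouras, I. Gemp, S. Liu, and L. Marris. Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752, 2026.

I. Sakos, S. Leonardos, S. A. Stavroulakis, W. Overman, I. Panageas, and G. Piliouras. Beating price of anarchy and gradient descent without regret in potential games. *ICLR*, 2024.

H. L. Smith. *Monotone Dynamical Systems*. American Mathematical Society, 1995.

## A Extensions and Open Cases

**Projected GD.** Both theorems also hold when GD is defined by $\dot\sigma_i=d_if_i$, with outward velocities at $\pm1$ set to zero. The comparison principle, Lemma B.1 and Lemma B.2(a) are unchanged. In Lemma 3.2, take $\theta=\sigma$, $\gamma_i=1$ and $K=3$, and replace the condition $z_i\le K$ by the condition that neither $\sigma_i^+$ nor $\sigma_i^-$ has yet reached the boundary. Its proof and Case 1 of Theorem 3.1 then apply as written.

For Theorem 4.2, it suffices that the two conventions agree on the comparison pairs of Step 2. In each pair's own time, the forcing has slope at most $C_1\sqrt R\,Z/\varepsilon^2$, which is $o(1)$ by (5). Once an agent reaches $\pm1$, its partner moves to the same endpoint at speed at least $1/2$. The first agent's velocity therefore never turns inward, as required.

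**Open cases.** Our lower bound uses weighted networks and $R\le N^{1/5}$. With no restriction on $R$, we only place the worst-case APoA of GD between orders $N^{1/10}\log N$ and $N^{1/2}\log N$. We also do not determine the worst case over unweighted graphs.

## B Proofs for Section 3

Since $0\le\varphi'\le1$, for almost every $t$ we have

$$
\dot\Psi=\sum_i\pi_if_i\dot\sigma_i,\qquad \dot\sigma_i^2\le d_if_i\dot\sigma_i.\tag{4}
$$

Thus $\Psi$ is nondecreasing. Also, $\mathbb E\Psi(0)=0$, and negating both $\sigma(0)$ and $b$ negates the whole trajectory.

**Lemma B.1.** *At all times, $\mathbb Em\ge0$, $\mathbb E\rho\ge0$ and $\mathbb E\,\mathrm{SW}/\mathrm{OPT}\ge\mathbb E\Psi/4$.*

*Proof.* Symmetry gives $\mathbb E\sigma_i=0$ when $b=0$, so comparison gives $\mathbb E\sigma_i\ge0$ when $b\ge0$. By Harris's inequality, $\mathbb E\sigma_i\sigma_j\ge0$. Now (1) gives

$$
\frac{\mathbb E\,\mathrm{SW}}{\mathrm{OPT}}\ge\frac{b+\mathbb E\rho}{2(1+b)}\ge\frac{\mathbb E\Psi}4.\qquad\square
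$$

For the rest of this appendix, let $\varepsilon>0$ be any number such that $\mathbb E\Psi(t)\le\varepsilon$ for all $t$.

**Lemma B.2** (Small gain implies slow motion).

*(a) There are $e_i\ge0$ with $\sum_i\pi_ie_i\le\varepsilon$ such that, for all $t$,*

$$
\mathbb E\sup_{s\le t}|\sigma_i(s)-\sigma_i(0)|^2\le d_it\,e_i .
$$

*(b) For each $t>0$, there are $\bar e_i\ge0$ with $\sum_i\pi_i\bar e_i\le2\varepsilon$ such that*

$$
\mathbb E\big[|\theta_i(t)|\,;\,|\sigma_i(0)|\le0.99\big]\le C(1+d_it\,\bar e_i).
$$

*Proof.* For (a), take $e_i:=\mathbb E\int_0^\infty f_i\dot\sigma_i\,dt$ and use (4) with Cauchy–Schwarz.

For (b), we first show that $\mathbb E[\sigma_if_i;E]\ge0$ at all times, for every event $E$ determined by $|\sigma_i(0)|$. By symmetry, this expectation is unchanged if we multiply $b$ by an independent uniform sign $\zeta$. After doing so, condition on $\sigma_i(0)=s$. Both $\sigma_i$ and $f_i$ are nondecreasing in $\zeta$ and in the other initial coordinates, so

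$$
\mathbb E[\sigma_if_i\mid s]\ge\mathbb E[\sigma_i\mid s]\;\mathbb E[f_i\mid s].
$$

Both factors are odd and nondecreasing in $s$. Their product is therefore nonnegative, which proves the claim.

Put $\bar e_i:=t^{-1}\int_0^t\mathbb E[\sigma_if_i]\ge0$. Since $\sum_i\pi_i\mathbb E[\sigma_if_i]=\mathbb E[\rho+bm]\le2\mathbb E\Psi$, we have $\sum_i\pi_i\bar e_i\le2\varepsilon$. The function $H(\theta):=\int_0^\theta\varphi$ satisfies $\frac d{dt}H(\theta_i)=d_i\sigma_if_i$. Applying the claim to $E=\{|\sigma_i(0)|>0.99\}$ yields

$$
\mathbb E\big[H(\theta_i(t))\,;\,|\sigma_i(0)|\le0.99\big]\le C+d_it\,\bar e_i .
$$

Finally, $H(\theta)\ge c_0(|\theta|-1)$. $\square$

*Proof of Lemma 3.2.* By comparison, $\sigma^+\ge\sigma^-$. Hence each $z_i$ is nondecreasing and at least $h+b$. Since $0\le\gamma_j\le1$,

$$
\dot z_i=\sum_ja_{ij}(\sigma_j^+-\sigma_j^-+2b)\ge\sum_ja_{ij}\gamma_jz_j .
$$

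Write $I_i:=\mathbf 1\{z_i\le K\}$. Then

$$
\sum_i\pi_iI_i\frac{\dot z_i}{z_i}\ge\sum_{i,j}\pi_{ij}I_iI_j\,d_i\gamma_j\frac{z_j}{z_i}\ge\sum_{i,j}\pi_{ij}I_iI_j\sqrt{d_id_j\gamma_i\gamma_j},
$$

where the last step applies the AM–GM inequality to the terms $(i,j)$ and $(j,i)$. The time integral of each $I_i\dot z_i/z_i$ is at most $\ln(K/(h+b))$. $\square$

*Proof of Theorem 3.1.* By Lemma B.1, it suffices to bound $\varepsilon$ from below.

Let $R':=\min\{R,8N\}$. If $R\le8N$, call every agent *core*. Otherwise, call $i$ core if $d_i\ge D/(8N)$. Core agents have $\pi$-mass at least $7/8$. Rescaling all weights only rescales time, so we may assume that their degrees lie in $[1,R']$. A pair drawn from $(\pi_{ij})$ consists of core agents with probability at least $3/4$.

Let $h:=1/(4N)$. Draw $\sigma^-(0)$ uniformly, and obtain $\sigma^+(0)$ by adding $h$ to each coordinate, wrapping around the interval $(-1,1)$. The event $\mathcal O$ that no coordinate wraps has probability at least $7/8$. Run $\sigma^\pm$ with margins $\pm b$. Both $\sigma^+$ and $-\sigma^-$ have the law of the original trajectory, so Lemma B.2 applies to each. On $\mathcal O$, Lemma 3.2 applies because $\varphi$ is 1-Lipschitz, and

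$$
\gamma_i\ge\varphi'\big(\max\{|\theta_i^+|,|\theta_i^-|\}\big).
$$

*Case 1: $q<2$.* Call $i$ *calm* if $|\sigma_i^\pm(t)|\le0.99$ for both signs and all $t\le10^{-6}/(\varepsilon d_i)$. For each sign, the initial absolute value exceeds $0.98$ with probability $0.02$. By Lemma B.2(a), the displacement in this time exceeds $0.01$ with probability at most $0.01e_i/\varepsilon$. An agent drawn from $\pi$ therefore fails to be calm with probability at most $0.06$.

Consequently, with probability at least $1-0.12-\frac14-\frac18>\frac12$, the event $\mathcal O$ holds and a pair drawn from $(\pi_{ij})$ consists of calm core agents. Up to time $10^{-6}/(\varepsilon\max\{d_i,d_j\})$, such a pair has $\gamma_i,\gamma_j\ge g(0.99)$ and $z_i,z_j\le K$, for a constant $K$. Taking expectations in (3) on $\mathcal O$ gives

$$
\frac c{\varepsilon\sqrt{R'}}\le\ln\frac K{h+b},
$$

as required.

*Case 2: $q\ge2$.* Partition the core pairs into classes $k\ge0$ according to $2^k\le\min\{d_i,d_j\}<2^{k+1}$. Since $\sum_k(k+1)^{-2}<2$, some class $k$ has mass $\nu\ge\frac38(k+1)^{-2}$. Put $\varepsilon':=\varepsilon/\nu$ and $R_k:=R'/2^k\ge1$. Draw $(i,j)$ from $(\pi_{ij})$ conditioned on this class. Each marginal is then at most $\pi/\nu$.

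Fix $\tau\in(0,1]$ and let $t:=\tau/(\varepsilon'2^k)$. For $l\in\{i,j\}$ and either sign, Lemma B.2(b) gives

$$
\mathbb E\left[\frac{|\theta_l^\pm(t)|}{1+\varepsilon'd_lt}\,;\,|\sigma_l^\pm(0)|\le0.99\right]\le C\,\mathbb E\left[1+\frac{\bar e_l}{\varepsilon'}\right]\le3C .
$$

By Markov's inequality, there is a constant $K_1\ge1$ such that, with probability at least $1/2$, the event $\mathcal O$ holds and $|\theta_l^\pm(t)|\le K_1(1+\varepsilon'd_lt)$ in all four cases.

On this event, $z_i,z_j\le K:=5K_1R'$. Label the pair so that $d_i\ge d_j$, and put $r:=d_i/2^k\in[1,R_k]$. By (2), $\gamma_j\ge c$ and $\gamma_i\ge c(1+r\tau)^{-p}$. Considering $r\tau\le1$ and $r\tau>1$ separately, we obtain

$$
\sqrt{d_id_j\gamma_i\gamma_j}\ge c\,2^k\sqrt r\,(1+r\tau)^{-p/2}\ge c\,2^k\min\big\{1,\;R_k^{(1-p)/2}\tau^{-p/2}\big\}.
$$

The integral of this minimum over $\tau\in(0,1]$ equals $1/(2\Lambda_2(R_k))$ if $q=2$, and is at least $1/\Lambda_q(R_k)$ if $q>2$. Hence (3) gives

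$$
\frac{c\,\nu^2}{\varepsilon\,\Lambda_q(R_k)}\le\ln\frac{5K_1R'}{h+b}.
$$

Finally, $\Lambda_q(R_k)\le(k+1)2^{-k/(2q-2)}\Lambda_q(R')$. The exponential factor absorbs the powers of $k+1$, so the left-hand side is at least $c/(\varepsilon\Lambda_q(R'))$. Since $R_*\le R'\le8R_*$, the theorem follows. $\square$

*Proof of Corollary 3.3.* For $\dot\theta_i=f_i$, Lemma B.1 is unchanged. The proofs of (4), Lemma B.2(a) and Lemma 3.2 give the same statements, with the same $\pi$ and with the speeds $d_i$ replaced by 1. Case 1 did not use $q<2$, and now applies with every agent core and $R'=1$. $\square$

## C Proofs for Section 4

*Proof of Lemma 4.3.* Fix $\tau$. Let $F_s(\theta)$ be the value of $(\sigma_1+\sigma_2)/2$ at time $\tau$ when the forced system starts from $\theta$ at time $s$. This function is nondecreasing, takes values in $[-1,1]$, and is Lipschitz uniformly in $s\le\tau$. Let $\Theta(s)$ be the *unforced* solution from the random initial condition, and put $J(s):=\mathbb EF_s(\Theta(s))$. We must bound $J(0)$, and symmetry gives $J(\tau)=0$.

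The unforced field is Lipschitz and divergence-free. Thus $\Theta(s)$ has density $\frac14\varphi'(\hat\theta_1)\varphi'(\hat\theta_2)\le\frac14$ at $\theta$, where $\hat\theta$ is obtained by flowing $\theta$ backward for time $s$. Write $\theta=(u+v,u-v)$. Since

$$
F_{s-\delta}(\Theta(s-\delta))=F_s\big(\Theta(s)+\delta\xi(s)(1,1)+o(\delta)\big),
$$

the function $J$ is Lipschitz, and dominated convergence gives $-J'(s)=\xi(s)\,\mathbb E[\partial_uF_s(\Theta(s))]$ almost everywhere.

It remains to show that this expectation is at most $C\chi(s)$. Note that $\partial_uF_s\ge0$ and $\int\partial_uF_s\,du\le2$ for each $v$. Put $\ell:=1+c_0s/4$, and split the plane into three regions.

*(i) Both scores exceed $\ell$, or both are below $-\ell$.* The forced flow moves both scores outward at speed at least $c_0/2$. By Grönwall's inequality, perturbations grow by a factor of at most $\exp\int_0^\infty\varphi'(\ell+c_0t/2)\,dt\le e^{2/c_0}$. Hence $\partial_uF_s\le C\varphi'(\ell)\le C\chi(s)$.

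*(ii) $|v|\le e^{-c_0s/4}$.* Integrating first in $u$, this strip contributes at most $Ce^{-c_0s/4}\le C\chi(s)$.

*(iii) All other points.* We bound the density, and by symmetry may assume $u,v\ge0$. In backward time, $(x,y):=(\theta_1,-\theta_2)$ obeys $\dot x=\varphi(y)$ and $\dot y=\varphi(x)$. Initially $y\ge-\ell$ and $x\ge|y|$. The latter persists because the lines $x=\pm y$ are invariant.

The quantity $(x+y)/2$ starts at $v>e^{-c_0s/4}$ and never decreases. Whenever $x<1$, it is below 1 and grows at exponential rate at least $c_0$. The total time with $x<1$ is therefore at most $s/4$. Moreover, $\dot y\ge0$ always, and $\dot y\ge c_0$ when $x\ge1$. After time $s$, we thus have $x\ge v$ and

$$
y\ge-\ell+\tfrac34c_0s=\tfrac12c_0s-1 .
$$

So the density in this region is at most $C\varphi'(v)\chi(s)$. Integrating in $u$ and then in $v$ bounds its contribution by $C\chi(s)$. $\square$

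To control averages at all times at once, we use a uniform law of large numbers for monotone functions. Sharper bounds of this kind are known (Leighton & Shor, 1989), but the following has a short proof.

**Lemma C.1.** *Draw $n$ independent uniform points from $(-1,1)^2$, with $n$ large. With probability at least $1-1/n$, every coordinatewise nondecreasing $F:(-1,1)^2\to[-1,1]$ has empirical mean within $Cn^{-1/2}\ln^{3/2}n$ of its expectation.*

*Proof.* Let $\delta:=\sqrt{\ln n/n}$, and let $L$ be the largest integer with $2^{-L}\ge\delta$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ every half-open dyadic square of level $k\le L$ has empirical mass within $C2^{-k}\delta$ of $4^{-k}$.

An upward-closed set $U$ splits at most one square on each diagonal, hence at most $2^{k+1}$ squares of level $k$. So $U$ is a disjoint union of at most $4\cdot2^k$ squares at each level $k\le L$, together with a subset of the split squares of level $L$. Each level contributes error $O(\delta)$. The final split squares have true and empirical mass $O(\delta)$. The error for $U$ is therefore $O(L\delta)$, and integrating over the superlevel sets of $F$ finishes the proof. $\square$

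*Proof of Theorem 4.2.* Rounding down changes $\Lambda_q(R)$ by at most a constant factor, so assume that $R$ is an integer. Use Example 4.1, with $n$ the largest even integer such that $(R+1)n\le N$, and with $\varepsilon$ chosen below. Let $m_H$ and $m_S$ be the averages of $\sigma$ over hubs and spokes, and let $i^*$ be the partner of $i$. For a hub $i$ and a spoke $j$,

$$
\dot\theta_i=R\big[\varepsilon\sigma_{i^*}+m_S+(1+\varepsilon)b\big],\qquad \dot\theta_j=\varepsilon\sigma_{j^*}+m_H+(1+\varepsilon)b .
$$

*Step 1: deterministic envelopes.* Put $\lambda:=N^{-1/2}\ln^2N$, $P(t):=C_1R\,\chi(\varepsilon Rt)$ and $Q(t):=C_1\chi(\varepsilon t)$. Define $X$ and $Y$ by

$$
\dot X=PY,\qquad \dot Y=QX,\qquad X(0)=\sqrt R\,\lambda,\qquad Y(0)=\lambda .
$$

The ratio $P/Q$ is nonincreasing. Therefore $Z:=X+\sqrt{P/Q}\,Y$ satisfies $\dot Z\le\sqrt{PQ}\,Z$, with $Z(0)=2\sqrt R\lambda$. Furthermore,

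$$
\int_0^\infty\sqrt{PQ}\,dt=\frac{C_1}{\varepsilon\sqrt R}\int_0^\infty\sqrt{\chi(\tau)\chi(\tau/R)}\,d\tau\le\frac{C_2}{\varepsilon\Lambda_q(R)}
$$

for a constant $C_2$. Indeed, the range $\tau\le R$ contributes at most $\int_0^R\sqrt\chi$, and the range $\tau>R$ contributes at most $R^{1-p/2}/(p-1)\le C\int_0^R\sqrt\chi$. The bound then follows from (2).

Choose

$$
\varepsilon:=\frac{20\,C_2}{\Lambda_q(R)\ln N},
$$

which is at most 1 for large $N$. Then $Z\le2\sqrt R\lambda N^{1/20}$ at all times. Since $\Lambda_q(R)\le\sqrt R$ and $R\le N^{1/5}$,

$$
\frac{\sqrt R\,\sup_tZ}{\varepsilon^2}\le CR^2N^{-9/20}\ln^4N=o(1).\tag{5}
$$

Thus $X=o(\varepsilon^2)$ uniformly in time. Since $\int_0^\infty Q\le C/\varepsilon$, we also have $Y\le\lambda+C\sup_tX/\varepsilon=o(\varepsilon)$. In particular, $X,Y\le c_0\varepsilon/2$ for large $N$.

*Step 2: the averages stay inside the envelopes.* Apply Lemma C.1 to the initial conditions of the hub pairs, and to those of the spoke pairs. With probability at least $1-4/n$, the two errors are at most $X(0)/2$ and $Y(0)/2$, respectively. We claim that on this event

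$$
m_H+2b<X\quad\text{and}\quad m_S+2b<Y\qquad\text{for all }t\ge0.\tag{6}
$$

This holds at $t=0$ because $2b<\lambda/2$. Suppose that it first fails at time $t$. Until then, the trajectory is dominated by the solution of

$$
\dot\theta_i=R[\varepsilon\sigma_{i^*}+Y],\qquad \dot\theta_j=\varepsilon\sigma_{j^*}+X
$$

from the same initial condition. In this comparison system the pairs do not interact. Each hub pair follows the system of Lemma 4.3, with time $\tau=\varepsilon Rt$ and forcing $Y/\varepsilon$. Its average is a nondecreasing function of its initial condition, and this function is the same for all hub pairs. Hence

$$
m_H(t)\le\frac{X(0)}2+\int_0^tPY=X(t)-\frac{X(0)}2<X(t)-2b .
$$

Similarly, the spoke pairs, with time $\varepsilon t$ and forcing $X/\varepsilon$, give $m_S(t)\le Y(t)-Y(0)/2<Y(t)-2b$. This contradiction proves (6).

The event from Lemma C.1 is invariant under negating the initial condition, and $-\sigma$ has margin $-b\le b$. The same argument therefore bounds $-m_H$ and $-m_S$. On this event, $|m_H|,|m_S|\le\varepsilon$ at all times.

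*Step 3: welfare.* In this network, $m=(m_H+m_S)/2$ and $\rho\le(m_Hm_S+\varepsilon)/(1+\varepsilon)$. For large $N$, each of $4/n$, $b$ and $1/N$ is at most $\varepsilon$. Hence $\mathbb Em$, $\mathbb E\rho$ and $\mathbb E\Psi$ are at most $C\varepsilon$ at all times. If also $w\ge N$, then (1) and $\kappa\le2w$ give

$$
\frac{\mathbb E\,\mathrm{SW}(\sigma(t))}{\mathrm{OPT}}\le C\varepsilon\le\frac{C}{\Lambda_q(R)\ln N}\qquad\text{for all }t\ge0.\qquad\square
$$
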